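\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry,natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}

\title{A short proof of asymptotic normality for\\ quantile regression with generated variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Bhattacharya (2020) obtains a central limit theorem for linear quantile regression in which the dependent variable and the covariates involve a parameter estimated beforehand. We give an elementary proof. Once centred, the objective function is Lipschitz in the local parameters of both steps. The Lipschitz constant has bounded mean, because only about $\sqrt n$ residuals can change sign. A variance bound on a fixed finite grid, followed by convexity, then gives the theorem. No brackets, entropy bounds or preliminary consistency results are needed. We also correct the sign of two terms in the asymptotic variance and make explicit a derivative bound on which the original proof relies. Examples show that the statement is false if the sign is kept or the bound is dropped.
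\end{abstract}

\section{Introduction}

Many regressions are run on variables that were themselves computed from the data, such as residuals, fitted values or transformed outcomes. The error made in computing them usually shows up in the limit distribution of the final estimator. For a smooth second step, its effect is found by a Taylor expansion \citep{P84,MT85}. The quantile regression (QR) estimator of \cite{KB78} has a discontinuous score and needs a different treatment. Theorem 1 of \cite{B20} gives the limit distribution of the generated quantile regression (GQR) estimator, for which both sides of the regression may depend nonlinearly on a first step estimate.

Earlier arguments for results of this kind mostly follow one of two routes. The first linearises the score uniformly near the true parameter, as in \cite{B75}, \cite{RC80} and, for two-stage median regression, \cite{P83}. The indicator functions are enclosed between upper and lower brackets on the cells of a grid. One must then show that the estimator nearly solves the score equation and that it is $\sqrt n$-consistent, for instance by the monotonicity argument of \cite{J77}. The general theory of \cite{CLV03} also works with the score, and calls for consistency and for stochastic equicontinuity, which is checked by entropy bounds. QR with generated regressors and an observed dependent variable is studied by \cite{CGS21}.

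The second route works with the convex objective function \citep{P91,HP93,K98}. Without a first step it is very short, since pointwise convergence of convex functions is locally uniform. The GQR objective, however, need not be convex in the first step parameter. \cite{K09} extends the convexity method to objectives with an additional parameter, but uniformity in that parameter has to be established separately. Like \cite{GS12}, \cite{B20} obtains uniformity by constructing brackets and applying a maximal inequality of \cite{M07}. This is done for two remainder terms, for the score and for the increments of the score. The results are then combined with the Implicit Function Theorem.

This paper takes the second route and obtains uniformity from one Lipschitz bound. An observation whose residual cannot change sign contributes $O(1/n)$ to the Lipschitz constant of the centred local objective. Any other observation contributes $O(1/\sqrt n)$, and on average there are $O(\sqrt n)$ of these. The same bound controls both the variance at a point and the oscillation between points. The sample score is evaluated only at the true parameter, so there is nothing to bracket and no approximate score equation to verify.

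The other ingredients are classical. Isolating the small residuals to bound a variance is the device of \cite{P91}. The passage from a stochastically bounded Lipschitz constant to uniform convergence is found in \cite{N91} and \cite{A92}. The final convexity step is Lemma 2 of \cite{HP93}. Our contribution is to notice that the first of these devices also supplies the Lipschitz constant required by the second, including in the non-convex direction. All three are written out below, and the only limit theorem of probability that we invoke is the i.i.d.\ central limit theorem.

Section \ref{sec:model} sets out the estimator and two examples. Section \ref{sec:asy} derives the theorem from two propositions, which are proved in Appendix 1. Section \ref{sec:ex} and Appendix 2 use the examples to justify our two amendments to the original statement, and play no part in the proof.

\section{Model and two-step estimator}\label{sec:model}

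Each observation $Z_i$ includes a pair $(X_i,Y_i)$. A parameter $\theta\in\mathbb R^p$ generates the covariates $X_i(\theta)=h(X_i,\theta)\in\mathbb R^d$ and the dependent variable $Y_i(\theta)=g(Y_i,X_i,\theta)$. At the true value $\theta_0$,
\begin{equation}\label{eq:model}
Y(\theta_0)=X(\theta_0)'\beta(U),\qquad U\mid X(\theta_0)\sim\mathcal U[0,1],
\end{equation}
where $\tau\mapsto X(\theta_0)'\beta(\tau)$ is continuous and strictly increasing on $(0,1)$.

\paragraph{First step.} An estimator $\widehat\theta$ of $\theta_0$ is computed from $Z_1,\dots,Z_n$.

\paragraph{Second step.} With $\rho_\tau(u)=\{\tau-\I(u<0)\}u$, the GQR estimator is any measurable choice of
\begin{equation}\label{eq:gqr}
\widehat\beta(\tau)\in\arg\min_{\beta\in\mathbb R^d}\sum_{i=1}^n\rho_\tau\big(Y_i(\widehat\theta)-X_i(\widehat\theta)'\beta\big).
\end{equation}

\subsection{Two examples}

In both examples $\theta_0=0$ and $Y=W\Phi^{-1}(U)$. Here $\Phi$ is the standard normal c.d.f., with density $\phi$, and $W$ is independent of $U$, with density $6(w-1)(2-w)$ on $[1,2]$.

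\paragraph{Regression of residuals.} Take $X(\theta)=W$ and $Y(\theta)=Y-\theta W$, and let $\widehat\theta$ be the slope in the median regression of $Y$ on $W$. The two steps are then strongly dependent.

\paragraph{An oscillating covariate.} Let $\xi=(\xi_1,\xi_2)$ be uniform on the unit disc, and let $N$ be an integer with $\Prob(N\ge j)=j^{-1/10}$ for $j\ge1$. Suppose that $U,W,\xi,N$ are independent. Take $X=(W,\xi,N)$, $Y(\theta)=Y$ and
\begin{equation}\label{eq:osc}
X(\theta)=\big(W,\ \xi_1\cos(4^N\theta)+\xi_2\sin(4^N\theta)\big)'.
\end{equation}
Then \eqref{eq:model} holds with $\beta(\tau)=(\Phi^{-1}(\tau),0)'$. The covariate is smooth in $\theta$, but its derivative has a very heavy tail.

\section{Asymptotic analysis}\label{sec:asy}

Write $F(y|x,\theta)$ and $f(y|x,\theta)$ for the c.d.f.\ and the density of $Y(\theta)$ given $X(\theta)=x$.

\begin{assumption}[First step estimator]\label{A1}
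For some centred and square integrable $\Psi(Z)$,
\[
\sqrt n(\widehat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\Psi(Z_i)+o_{\Prob}(1).
\]
\end{assumption}

\begin{assumption}[Model]\label{A2}
The $Z_i$ are i.i.d.\ and $\theta_0$ is interior to a compact set $\Theta$. On $\Theta$, the functions $g$ and $h$ are differentiable in $\theta$, with derivatives bounded in norm by a constant $L$.
\end{assumption}

\begin{assumption}[Smoothness]\label{A3}
(i) Each $X(\theta)$ has a Lebesgue density and a compact support $\mathcal X(\theta)$. (ii) The function $f$ is continuously differentiable in $(y,x,\theta)$. It is positive when $x\in\mathcal X(\theta)$ and $y$ is interior to the support of $F(\cdot|x,\theta)$.
\end{assumption}

These are Assumptions 1--3 of \cite{B20}, with two differences. First, we omit the further conditions placed there on the density of $X(\theta)$, which we do not need. Second, the original Assumption 2 displays the derivative bound for $g$ only. Its use in that paper restricts $h$ as well: the proof of Proposition 2(ii) there bounds the $\theta$-derivative of the whole residual by a constant, and bounds the mean square of $X(\theta)-X(\theta_0)$ by a multiple of $\|\theta-\theta_0\|^2$. Section \ref{sec:ex} shows that the theorem is false with no restriction on the derivative of $h$, and Remark 2 replaces $L$ by random bounds.

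Fix $\tau\in(0,1)$ and put $\beta_0=\beta(\tau)$. The true residuals and the score at the truth are
\[
\varepsilon_i=Y_i(\theta_0)-X_i(\theta_0)'\beta_0,\qquad
s_i=\{\I(\varepsilon_i\le0)-\tau\}X_i(\theta_0),\qquad
\widehat S=\frac1{\sqrt n}\sum_{i=1}^n s_i .
\]
Define also
\begin{align*}
M(\beta,\theta)&=\E\big[\{\I(Y(\theta)\le X(\theta)'\beta)-\tau\}X(\theta)\big],
& D&=-\frac{\partial M}{\partial\theta'}(\beta_0,\theta_0),\\
H&=\E\big[f(X(\theta_0)'\beta_0|X(\theta_0),\theta_0)X(\theta_0)X(\theta_0)'\big],
& J&=\tau(1-\tau)\E[X(\theta_0)X(\theta_0)'].
\end{align*}
The three matrices are $D(\tau;\theta_0)$, $H(\tau;\theta_0)$ and $J(\tau;\theta_0)$ in the notation of \cite{B20}. Our first proposition collects the population facts we need, including the existence of $D$.

\begin{proposition}\label{P1}
Under Assumptions \ref{A2}--\ref{A3}, $\E[s_i]=0$, $\E[s_is_i']=J$ and $H$ is positive definite. Moreover, $M$ is differentiable at $(\beta_0,\theta_0)$, with
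\begin{equation}\label{eq:M}
M(\beta,\theta)=H(\beta-\beta_0)-D(\theta-\theta_0)+o(\|\beta-\beta_0\|+\|\theta-\theta_0\|).
\end{equation}
\end{proposition}

\noindent\textbf{Proof of Proposition \ref{P1}.} Given in Appendix 1.

\medskip

For local parameters $(b,t)\in\mathbb R^d\times\mathbb R^p$, let $\theta_t=\theta_0+t/\sqrt n$ and
\begin{align}
e_i(b,t)&=Y_i(\theta_t)-X_i(\theta_t)'(\beta_0+b/\sqrt n),\nonumber\\
r_i(b,t)&=\rho_\tau(e_i(b,t))-\rho_\tau(e_i(0,t))-b's_i/\sqrt n,
\qquad R_n=\sum_{i=1}^n r_i.\label{eq:r}
\end{align}

\paragraph{Heuristics.} In \eqref{eq:r} the loss is centred at $(0,t)$, so both of its terms use the same first step value. This leaves the minimiser in $b$ unchanged. When the residual keeps its sign, $\rho_\tau$ acts linearly and $Y_i(\theta_t)$ cancels. What remains is a multiple of $\{X_i(\theta_t)-X_i(\theta_0)\}'b/\sqrt n$, whose slope is of order $1/n$. The other terms have slopes of order $1/\sqrt n$, but only about $\sqrt n$ of them occur. Hence the slope of $R_n$ stays bounded, and it is enough to study $R_n$ on a grid that does not change with $n$.

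\begin{proposition}\label{P2}
Under Assumptions \ref{A2}--\ref{A3}, for every $K>0$,
\[
\sup_{\|(b,t)\|\le K}\Big|R_n(b,t)-\tfrac12b'Hb+b'Dt\Big|=o_{\Prob}(1).
\]
\end{proposition}

\noindent\textbf{Proof of Proposition \ref{P2}.} Given in Appendix 1.

\begin{theorem}\label{T1}
Under Assumptions \ref{A1}--\ref{A3}, for every $\tau\in(0,1)$,
\begin{equation}\label{eq:lin}
\sqrt n\big(\widehat\beta(\tau)-\beta(\tau)\big)
=\frac1{\sqrt n}\sum_{i=1}^nH^{-1}\{D\Psi(Z_i)-s_i\}+o_{\Prob}(1)
\overset d\longrightarrow\mathcal N(0,V(\tau)),
\end{equation}
where, with $C_{\Psi\Psi}=\E[\Psi(Z_i)\Psi(Z_i)']$ and $C_{\Psi S}=\E[\Psi(Z_i)s_i']$,
\begin{equation}\label{eq:V}
V(\tau)=H^{-1}\big[J-DC_{\Psi S}-C_{\Psi S}'D'+DC_{\Psi\Psi}D'\big]H^{-1}.
\end{equation}
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{T1}.}
Let $\widehat t=\sqrt n(\widehat\theta-\theta_0)$ and $\widehat b=\sqrt n(\widehat\beta(\tau)-\beta_0)$. Up to a term free of $b$, the sum in \eqref{eq:gqr} at $\beta=\beta_0+b/\sqrt n$ equals
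\[
\mathcal L_n(b)=b'\widehat S+R_n(b,\widehat t).
\]
Thus $\mathcal L_n$ is convex and is minimised at $\widehat b$. Compare it with the quadratic
\[
q_n(b)=b'(\widehat S-D\widehat t)+\tfrac12b'Hb,
\qquad\text{which is minimised at }\ \widetilde b=H^{-1}(D\widehat t-\widehat S).
\]
Fix $\delta>0$. Since $\widehat t$ and $\widetilde b$ are $O_{\Prob}(1)$, Proposition \ref{P2} gives
\[
\Delta_n=\sup_{\|b-\widetilde b\|\le\delta}|\mathcal L_n(b)-q_n(b)|=o_{\Prob}(1).
\]
Let $\lambda>0$ be the smallest eigenvalue of $H$. On the sphere $\|b-\widetilde b\|=\delta$,
\[
\mathcal L_n(b)-\mathcal L_n(\widetilde b)\ge\tfrac12\lambda\delta^2-2\Delta_n,
\]
and the right side is positive with probability tending to one. On that event $\|\widehat b-\widetilde b\|<\delta$. Otherwise the segment from $\widetilde b$ to $\widehat b$ would meet the sphere, although by convexity $\mathcal L_n\le\mathcal L_n(\widetilde b)$ along it.

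Hence $\widehat b=\widetilde b+o_{\Prob}(1)$, and Assumption \ref{A1} gives the expansion in \eqref{eq:lin}. Its summands are i.i.d.\ and centred, with variance \eqref{eq:V}, so the central limit theorem applies.\hfill$\square$

\medskip

\textbf{Remark 1.} In Theorem 1 of \cite{B20} the two middle terms of \eqref{eq:V} carry plus signs, with the same $D$ and $C_{\Psi S}$. The cause is a slip: the leading term $-H^{-1}\widehat S$ in equation (3.4) of that paper becomes $H^{-1}\widehat S$ in its equation (3.8). Section \ref{sec:ex} confirms the signs in \eqref{eq:V}.

\smallskip

\textbf{Remark 2.} The argument also allows random bounds. Suppose that the conclusions of Proposition \ref{P1} hold. Near $\theta_0$, let $A$ bound both $X(\theta)$ and the derivative of $Y(\theta)-X(\theta)'\beta_0$ in norm, and let $B$ bound the derivative of $X(\theta)$. Assume that $A$ and $B$ are square integrable functions of $Z$ and that $\E[A\,\I(|\varepsilon|\le uA)]=O(u)$ as $u\downarrow0$. Step 1 in Appendix 1 then gives the Lipschitz constants
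\[
\ell_i=C\Big\{\frac{B_i}n+\frac{A_i}{\sqrt n}\,\I\big(|\varepsilon_i|\le2KA_i/\sqrt n\big)\Big\}.
\]
They satisfy $n\E[\ell_i]=O(1)$ and, by dominated convergence, $n\E[\ell_i^2]\to0$. The rest of the proof is unchanged.

\smallskip

\textbf{Remark 3.} The density of $X(\theta_0)$ is used only to show that $H$ is positive definite, and for this it suffices that $\E[X(\theta_0)X(\theta_0)']$ be nonsingular. The proof therefore also covers an intercept and discrete covariates.

\section{Examples revisited}\label{sec:ex}

Throughout this section $\tau=1/2$ and $\Theta=[-1,1]$.

\subsection{Regression of residuals}

Here $f(y|x,\theta)=\phi(y/x+\theta)/x$, and Assumptions \ref{A2}--\ref{A3} hold, in their original form as well as ours. Theorem \ref{T1}, applied to the regression of $Y$ on $W$ with no first step, shows that $\widehat\theta$ satisfies Assumption \ref{A1} with $\Psi(Z_i)=-s_i/H$. Since $M(\beta,\theta)=\E[W]\{\Phi(\beta+\theta)-1/2\}$, we have $D=-H$. Therefore
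\[
DC_{\Psi S}=DC_{\Psi\Psi}D'=J.
\]
Formula \eqref{eq:V} gives $V(1/2)=0$, whereas plus signs would give $4J/H^2>0$.

The answer can be checked directly. Both $\widehat\theta$ and $\widehat\theta+\widehat\beta(1/2)$ minimise $a\mapsto\sum_i|Y_i-aW_i|$. The slopes $\sum_i\pm W_i$ of this function are almost surely nonzero, so its minimiser is unique. Thus $\widehat\beta(1/2)=0=\beta(1/2)$ almost surely, for every $n$.

\subsection{An oscillating covariate}

The law of $\xi$ is invariant under rotation, so the joint law of $(X(\theta),Y)$ under \eqref{eq:osc} does not depend on $\theta$. We have $\partial g/\partial\theta=0$ and $f(y|x,\theta)=\phi(y/x_1)/x_1$. The density of $X(\theta)$ is proportional to $(x_1-1)(2-x_1)(1-x_2^2)^{1/2}$ on $[1,2]\times[-1,1]$. Assumptions 2--3 of \cite{B20} therefore hold as printed.

Appendix 2 constructs a statistic $\widehat\theta\in[0,1/n]$, which satisfies Assumption \ref{A1} with $\Psi=0$, such that
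\begin{equation}\label{eq:div}
\sqrt n\,\big\|\widehat\beta(1/2)-\beta(1/2)\big\|\longrightarrow\infty\quad\text{in probability}.
\end{equation}
Any proof of the theorem must consequently use some restriction on $h$ beyond the printed assumptions.

\section{Conclusion}

The limit distribution of the GQR estimator follows from the convexity argument for ordinary QR and one Lipschitz bound. The uniform Bahadur remainder rate in Proposition 2 of \cite{B20} is a separate and finer statement. We have not reproved it, and the central limit theorem does not require it.

\section*{Appendix 1. Proofs of the propositions}
\renewcommand\theequation{A1.\arabic{equation}}
\setcounter{equation}{0}

\paragraph{Notation and basic bounds.} The letter $C$ denotes non-random constants that may depend on $K$ but not on $n$. Bounds on random quantities hold almost surely.

Let $\Theta_0\subset\Theta$ be a closed ball centred at $\theta_0$. By Assumption \ref{A2}, $X(\cdot)$ and $Y(\cdot)$ are $L$-Lipschitz on $\Theta_0$. As $\mathcal X(\theta_0)$ is compact, it follows that $\sup_{\theta\in\Theta_0}\|X(\theta)\|\le C$.

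By Assumption \ref{A3}, $f$ and its gradient are bounded on a neighbourhood of the compact set $\{(x'\beta_0,x,\theta_0):x\in\mathcal X(\theta_0)\}$. For a small enough constant $\eta>0$, this neighbourhood contains all the points
\begin{equation}\label{eq:pts}
\big(X(\theta)'\beta+u,\ X(\theta),\ \theta\big)\quad\text{with}\quad |u|,\ \|\beta-\beta_0\|,\ \|\theta-\theta_0\|\le\eta .
\end{equation}
In particular,
\begin{equation}\label{eq:small}
\Prob(|\varepsilon_i|\le u)\le Cu\quad\text{for }0\le u\le\eta .
\end{equation}

\paragraph{Proof of Proposition \ref{P1}.}
By \eqref{eq:model}, $\I(\varepsilon\le0)=\I(U\le\tau)$, and $U$ is independent of $X(\theta_0)$. This gives $M(\beta_0,\theta_0)=\E[s_i]=0$ and $\E[s_is_i']=J$.

The conditional quantile function is continuous and strictly increasing, so $X(\theta_0)'\beta_0$ is interior to the conditional support. The density appearing in $H$ is therefore positive. For $a\ne0$, Assumption \ref{A3}(i) gives $a'X(\theta_0)\neq0$ almost surely, and so $a'Ha>0$.

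To differentiate $M$, write $\I(u\le0)=\chi(u)+\kappa(u)$, where $\chi$ is continuously differentiable and $\kappa$ is bounded and vanishes outside $[-\eta,\eta]$. Conditioning the $\kappa$ term on $X(\theta)$ gives
\[
M(\beta,\theta)=\E\Big[X(\theta)\Big\{\chi\big(Y(\theta)-X(\theta)'\beta\big)-\tau
+\int_{-\eta}^{\eta}\kappa(u)f\big(X(\theta)'\beta+u\,\big|\,X(\theta),\theta\big)\,du\Big\}\Big].
\]
By the chain rule and \eqref{eq:pts}, the expression inside the expectation is differentiable near $(\beta_0,\theta_0)$, with derivative bounded by $C$. Dominated convergence shows that $M$ is differentiable at $(\beta_0,\theta_0)$. Its $\theta$-derivative there is $-D$ by definition. Its $\beta$-derivative is $H$, because
\[
M(\beta,\theta_0)=\E\big[\{F(X(\theta_0)'\beta|X(\theta_0),\theta_0)-\tau\}X(\theta_0)\big].
\]
This proves \eqref{eq:M}.\hfill$\square$

\paragraph{Proof of Proposition \ref{P2}.}
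Let $\mathcal B=\{v=(b,t):\|v\|\le K\}$, and take $n$ large enough that $\theta_t\in\Theta_0$ on $\mathcal B$.

\medskip\noindent\textit{\textbf{Step 1. The Lipschitz bound.}}
On $\mathcal B$ the gradient of $e_i$ has norm at most $c/\sqrt n$, for some constant $c$. Since $\rho_\tau$ is $1$-Lipschitz and $s_i$ is bounded, $r_i$ is always $C/\sqrt n$-Lipschitz on $\mathcal B$.

Suppose now that $|\varepsilon_i|>cK/\sqrt n$. As $e_i(0,0)=\varepsilon_i$, the function $e_i$ has the sign of $\varepsilon_i$ throughout $\mathcal B$. Hence $\rho_\tau(e_i)=\{\tau-\I(\varepsilon_i\le0)\}e_i$ on $\mathcal B$, and \eqref{eq:r} reduces to
\[
r_i(b,t)=\{\I(\varepsilon_i\le0)-\tau\}\,\{X_i(\theta_t)-X_i(\theta_0)\}'b/\sqrt n .
\]
The gradients of this function in $b$ and in $t$ each have norm at most $LK/n$.

In both cases, then, $r_i$ is Lipschitz on $\mathcal B$ with constant
\[
\ell_i=C\Big\{\frac1n+\frac1{\sqrt n}\,\I\big(|\varepsilon_i|\le cK/\sqrt n\big)\Big\}.
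\]
By \eqref{eq:small} and the bound $\ell_i\le C/\sqrt n$,
\begin{equation}\label{eq:ell}
n\E[\ell_i]=O(1),\qquad n\E[\ell_i^2]\longrightarrow0 .
\end{equation}

\medskip\noindent\textit{\textbf{Step 2. Deviation of $R_n$ from its mean.}}
Let $G_n=R_n-\E[R_n]$. Since $r_i(0,0)=0$, we have $|r_i|\le K\ell_i$ on $\mathcal B$. Independence then gives $\E[G_n(v)^2]\le K^2n\E[\ell_1^2]$ for each $v\in\mathcal B$. Also, $G_n$ is Lipschitz with constant $\sum_i(\ell_i+\E[\ell_i])$.

Fix $\delta>0$ and points $v_1,\dots,v_m\in\mathcal B$, not depending on $n$, such that every point of $\mathcal B$ lies within $\delta$ of one of them. Then
\[
\E\Big[\sup_{\mathcal B}|G_n|\Big]
\le\sum_{j=1}^m\E|G_n(v_j)|+2\delta\,n\E[\ell_1]
\le mK\big(n\E[\ell_1^2]\big)^{1/2}+2\delta\,n\E[\ell_1].
\]
Let $n\to\infty$ and then $\delta\to0$. By \eqref{eq:ell}, $\E[\sup_{\mathcal B}|G_n|]\to0$.

\medskip\noindent\textit{\textbf{Step 3. The mean of $R_n$.}}
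Integrating the derivative of $u\mapsto\rho_\tau(e-ua)$ gives
\[
\rho_\tau(e-a)-\rho_\tau(e)=a\int_0^1\{\I(e\le ua)-\tau\}\,du,
\]
a form of the identity in \cite{K98}. Take $e=e_i(0,t)$ and $a=X_i(\theta_t)'b/\sqrt n$. Fubini's theorem, $\E[s_i]=0$ and \eqref{eq:M} yield
\[
\E[R_n(b,t)]=\sqrt n\int_0^1b'M\big(\beta_0+ub/\sqrt n,\ \theta_t\big)\,du
=\tfrac12b'Hb-b'Dt+o(1),
\]
uniformly on $\mathcal B$. Together with Step 2, this proves the proposition.\hfill$\square$

\section*{Appendix 2. Proof of \eqref{eq:div}}

Let $I=\{i\le n:N_i\ge n^3\}$. Its size is binomial with mean $n^{7/10}$. Since $\Prob(N=j)\le1/j$, the $N_i$ with $i\in I$ are distinct with probability at least $1-1/n$.

Write $X_{i2}(\theta)$ for the second coordinate of $X_i(\theta)$, and $\|\xi^{(i)}\|$ for the norm of the $i$th draw of $\xi$. For some phase $\omega_i$,
\[
T_i(\theta):=\operatorname{sgn}(Y_i)X_{i2}(\theta)=\|\xi^{(i)}\|\cos(4^{N_i}\theta+\omega_i).
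\]
Every closed interval of length $(8\pi/3)4^{-N_i}$ contains a closed interval of length $(2\pi/3)4^{-N_i}$ on which $T_i\ge\|\xi^{(i)}\|/2$. Suppose that $n\ge2$ and that the $N_i$, $i\in I$, are distinct. Starting from $[0,1/n]$ and taking these $N_i$ in increasing order, we can choose such intervals so that they are nested. Some point of $[0,1/n]$ therefore satisfies $T_i\ge\|\xi^{(i)}\|/2$ for all $i\in I$. Define $\widehat\theta$ as the smallest such point, and as $0$ if there is none.

The statistic $\widehat\theta$ depends only on $N_1,\dots,N_n$ and on the observations indexed by $I$. Given these, the $T_i(\widehat\theta)$ with $i\notin I$ are independent, centred and bounded by $1$, so their sum is $O_{\Prob}(\sqrt n)$. By Chebyshev's inequality, $n^{-7/10}\sum_{i\in I}\|\xi^{(i)}\|\to\E\|\xi\|>0$ in probability. Hence
\[
\frac1{\sqrt n}\sum_{i=1}^nT_i(\widehat\theta)\longrightarrow+\infty\quad\text{in probability}.
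\]

Fix $K$, take any $\beta$ with $\|\beta\|\le K/\sqrt n$, and increase its second coordinate by $1/\sqrt n$. If $|Y_i|>3(K+1)/\sqrt n$, the $i$th residual keeps the sign of $Y_i$, and the $i$th term of \eqref{eq:gqr} changes by exactly $-T_i(\widehat\theta)/(2\sqrt n)$. For each of the $O_{\Prob}(\sqrt n)$ other observations, the change differs from that value by at most $1/\sqrt n$. Uniformly over such $\beta$, the objective thus changes by
\[
-\frac1{2\sqrt n}\sum_{i=1}^nT_i(\widehat\theta)+O_{\Prob}(1),
\]
which is negative with probability tending to one. On that event no such $\beta$ is a minimiser. Since $\beta(1/2)=0$ and $K$ is arbitrary, \eqref{eq:div} follows.\hfill$\square$

\end{document}
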